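# Componentwise Oracle Inequalities for Partially Linear and Additive Models with Bounded Components

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider regression models whose mean is a known link function of the sum of two components, and ask how well one component can be estimated when models for both must be selected from the data. The components are bounded and the errors are sub-Gaussian. Our design conditions hold, for example, when the two groups of covariates have a joint density bounded above and below. Their dependence need not be smooth or sparse. For arbitrary lists of candidates, we correct double-penalized least squares so that the error for one component is bounded by its own approximation–estimation trade-off plus an explicit price for the other. For such designs the trade-off involves the square root of complexity over sample size, while the price involves the ratio itself. In the worst case over candidate lists, the bound is exact up to constants for every pair of approximation rates. If the target and nuisance classes have metric entropies of orders $\epsilon^{-p}$ and $\epsilon^{-q}$, the worst-case rate for these designs is $n^{-1/\max(p+2,q)}$. The oracle rate can therefore be guaranteed if and only if $q\le p+2$. We give applications to estimation and variable selection in generalized partially linear models with more covariates than observations. The estimator uses exhaustive search, and no claim of computational efficiency is made.

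**Key words and phrases:** Additive models; Balancing weights; Metric entropy; Model selection; Oracle property; Semiparametric regression

## 1. Introduction

A partially linear model explains a response by a linear function of some covariates and an unspecified function of others, $Y=X^T\beta+\varphi(T)+\varepsilon$. It belongs, along with additive models and their generalized versions, to the family

$$Y=g\{f_0(Z)+h_0(Z)\}+\varepsilon,\qquad E(\varepsilon\mid Z)=0, \tag{1.1}$$

where $g$ is known. Ni, Zhang and Zhang (2009) fitted the partially linear model by double-penalized least squares (DPLS), with one penalty for each component. They proved an oracle property for the linear part when its dimension $d$ is fixed, and selection consistency when $d=o(n^{1/2})$. Their theory takes $X$ to be unrelated to $T$, and they named $d\gg n$ and general links as open directions.

Behind such results lies a general question. When models for both components are chosen from the data, can each be estimated as accurately as if the other were known? Model selection theory treats arbitrary collections of models (Barron and Cover, 1991; Barron et al., 1999; Birgé, 2006), but it controls the sum $f_0+h_0$. Each component then inherits the rate of the harder one. With dependent covariates, the bias of one fit does pass to the other (Rice, 1986).

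Separate rates for a function-valued component have been obtained under additional structure. One approach assumes that the dependence between the covariates is smooth or sparse (Horowitz et al., 2006; van de Geer and Muro, 2015; Yu et al., 2019; Gregory et al., 2021). Orthogonal statistical learning (Foster and Syrgkanis, 2023) allows general classes, but needs a Neyman-orthogonal loss. In (1.1), constructing that loss means estimating the dependence. Another approach undersmooths the nuisance fit and relies on linear approximation spaces (Wahl, 2014).

More is known for a scalar target. Balancing weights remove first-order bias without a model for the dependence (Javanmard and Montanari, 2014; Athey et al., 2018; Hirshberg and Wager, 2021). The closest work is by Gu et al. (2026) and Gu (2026), who treat black-box nuisance classes and obtain rates in which the stochastic error of the nuisance fit is squared; see also Hu and Simchi-Levi (2026). We do not claim this second-order effect as new for a scalar coefficient.

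Here both components may be functions, and both are selected from arbitrary lists. Suppose that they are bounded, that the errors are sub-Gaussian, and that the design is of one of the two standard types in Lemma 1. Give the candidates code lengths $\ell(\cdot)$. We construct an estimator with

$$E\|\hat f-f_0\|\le C\inf_f\Big\{\|f-f_0\|+\sqrt{\ell(f)/n}\Big\}+C\inf_h\Big\{\|h-h_0\|+\ell(h)/n\Big\}. \tag{1.2}$$

The first term is the usual bound when $h_0$ is known. In the second, the square root has disappeared. Our main theorem sharpens the second term to a sum over scales and tracks its dependence on one further design constant. We then prove a matching lower bound for all approximation rates and all values of that constant, in the worst case over lists.

The construction combines balancing weights with pairwise comparison of candidates (Yatracos, 1985; Birgé, 2006), using a criterion in the style of Goldenshluger and Lepski (2011). A difficulty absent from the scalar case is that candidates for both components can concentrate on the same few observations. We therefore balance only truncated increments along chains of nuisance candidates, adapting the truncation of Ossiander (1987). The lower bound hides a confounder, as in Robins et al. (2009) and Cai and Guo (2017), and does so at all scales at once.

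Section 2 defines the estimator and states the upper and lower bounds. Section 3 applies them to additive and partially linear models, and Section 4 discusses their limits. All proofs are in the Appendix.

## 2. Balanced Double-Penalized Estimators and Their Risk

### 2.1. Sieves and Regularity Conditions

We observe $2n$ independent copies of $(Z,Y)$ from (1.1). The target $f_0$ and the nuisance $h_0$ lie in known linear spaces $\mathcal U$ and $\mathcal V$ of functions of $Z$. Each space has a known norm, written $\|\cdot\|$. The law $P$ of the data is unknown, and $\|\cdot\|_P$ is the $L_2(P)$ norm.

Fix $\tau_0\in[n^{-1/2},1]$. Unless stated otherwise, $\tau_0=n^{-1/2}$. Put

$$\tau_j=2^{j/2}\tau_0,\qquad K_j=n\tau_j^2,\qquad J=\max\{j:\tau_j\le1\}.$$

A *sieve* in $\mathcal U$ is a sequence of nonempty finite sets $\mathcal F_0\subset\dots\subset\mathcal F_J$ such that, for all $x\ge1$, every ball of radius $x\tau_j$ contains at most $(ex)^{K_j}$ members of $\mathcal F_j$. We write $\tau(f)=\tau_j$ if $f$ first appears in $\mathcal F_j$. Let $(\mathcal H_j)$ be a sieve in $\mathcal V$. Two constructions will be used.

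- *Codes.* Suppose that countably many candidates have lengths $\ell\ge1$ with $\sum e^{-\ell}\le1$. Let $\mathcal F_j$ hold the $\lfloor e^{K_j}\rfloor$ shortest, or all of them if there are fewer. It contains every candidate with $\ell\le K_j$.
- *Nets.* For a bounded set of linear dimension $D\le K_k$, use a maximal $2\tau_k$-separated subset at all levels $j\ge k$, and one of its points at lower levels. A volume comparison gives the required count.

Let $e_j(f_0)=\min_{f\in\mathcal F_j}\|f-f_0\|$, and define $e_j(h_0)$ likewise. For a nonincreasing sequence $e=(e_j)$ and $B\ge1$, set

$$r(e)=\min_{j\le J}(e_j+\tau_j),\qquad 
\rho_B(e)=\sup_{1\le B'\le B}\ \sum_{j:\,B'\tau_j\le1}B'\tau_j\,(e_j\wedge\tau_j). \tag{2.1}$$

We abbreviate these as $r(f_0)$, $\rho_B(h_0)$ and so on. The index $r$ is the familiar trade-off between approximation and estimation. The index $\rho_B$ will be the price of the nuisance. Summing geometric series gives

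$$\rho_B(e)\le B\rho_1(e)=B\sum_{j\le J}\tau_j(e_j\wedge\tau_j),\qquad \rho_B(e)\le\min_{j\le J}(4e_j+2B\tau_j^2). \tag{2.2}$$

The regularity conditions involve two known numbers $L,B\ge1$.

**(C1)** The functions $f_0,h_0$ and all members of the sieves are bounded by 1 in absolute value. On $[-2,2]$, $L^{-1}\le g'\le L$ and $|g''|\le L$. For all real $s$, $E(e^{s\varepsilon}\mid Z)\le e^{L^2s^2/2}$.

**(C2)** On each of $\mathcal U$ and $\mathcal V$, $L^{-1}\|\cdot\|\le\|\cdot\|_P\le L\|\cdot\|$.

**(C3)** For every $u\in\mathcal U$ there is a function $w_u$ of $Z$ such that

$$|w_u|\le L(|u|+\|u\|),\qquad E(w_uu)\ge\|u\|^2,\qquad E(w_uv)=0\quad\text{for all }v\in\mathcal V.$$

**(C4)** $\|uv\|_P\le B\|u\|\|v\|$ whenever $u$ is a difference of two members of $\mathcal F_J$ and $v$ is a difference of two members of $\mathcal H_J\cup\{h_0\}$.

Condition (C3) is a quantitative form of identifiability. The functions $w_u$ need only exist; they are never estimated. Condition (C4) limits how far the two components can concentrate on the same event. Lemma 1 shows that $B$ is a constant in standard additive and partially linear models. We allow it to be arbitrarily large.

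### 2.2. The Estimator

Let $P_n'$ and $P_n$ denote averages over the first and second halves of the sample. Let $\lambda$ be a large constant.

**Step 1 (DPLS).** Choose $(\tilde f,\tilde h)\in\mathcal F_J\times\mathcal H_J$ to minimize

$$P_n'\{Y-g(f+h)\}^2+\lambda\tau(f)^2+\lambda\tau(h)^2 .$$

**Step 2 (weights).** For each pair of distinct $f,f'\in\mathcal F_J$, fix an order and put

$$u=f'-f,\qquad \bar w=L(|u|+\|u\|).$$

The *level* of the pair is the least $k$ with $f,f'\in\mathcal F_k$ and $\|u\|\le\lambda\tau_k$. It exists when $\lambda\ge4L$.

For $k\le j\le J$, a *chain ending at $j$* is a sequence $h^{k-1}=\tilde h,h^k,\dots,h^j$ with $h^l\in\mathcal H_l\cup\{\tilde h\}$, whose increments $v_l=h^l-h^{l-1}$ satisfy $\|v_l\|\le2\tau_l$. Its truncation indicator is the function of $Z$ given by

$$I_j=1\big\{\bar w|v_l|\le B\|u\|\|v_l\|/\tau_l\ \text{ for all }k\le l\le j\big\}.$$

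Choose weights $w\in\mathbb R^n$ for the second half by minimizing $\Lambda\ge0$ subject to

$$|w_i|\le\bar w(Z_i),\qquad P_n(wu)\ge\tfrac12\|u\|^2-\Lambda\tau_k^2,\qquad |P_n(wv_jI_j)|\le\Lambda B\tau_j\|u\|\|v_j\|. \tag{2.3}$$

The last constraint is imposed for every chain. This linear program is always feasible, and it does not involve the responses in the second half.

**Step 3 (selection).** For each pair let $\kappa=\int_0^1g'(f+\tilde h+su)\,ds$, and define

$$\Delta(f,f')=\frac{\big|P_n[\,w\kappa^{-1}\{Y-g(f+\tilde h)\}\,]\big|}{\|u\|+\tau_k}.$$

Define $\Delta(f',f)$ with the same $w$ and $\kappa$, but with $f'$ in the residual. Put $\Delta(f,f)=0$. The estimator $\hat f$ minimizes over $\mathcal F_J$ the criterion

$$\operatorname{crit}(f)=\max_{f'\in\mathcal F_J}\Big\{\Delta(f,f')-\tfrac18\|f-f'\|-\lambda\tau(f')\Big\}+\lambda\tau(f). \tag{2.4}$$

Ties in all steps are broken by fixed measurable rules. The procedure does not use the approximation errors of either component.

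### 2.3. Risk Bounds: Upper Bound

**Theorem 1**—*Assume (C1)–(C4), and let $\lambda\ge\lambda_0$, where $\lambda_0$ depends only on $L$. There is a constant $C$, depending only on $L$ and $\lambda$, such that for every $t\ge1$,*

$$P\Big[\|\hat f-f_0\|>Ct^2\{r(f_0)+\rho_B(h_0)\}\Big]\le Ce^{-tK_0}.$$

*In particular, $(E\|\hat f-f_0\|^2)^{1/2}\le C\{r(f_0)+\rho_B(h_0)\}$.*

Theorem 1 requires no linearity or convexity of the models. If the conditions also hold with the components interchanged, the same procedure estimates $h_0$ with error of order $r(h_0)+\rho_B(f_0)$.

**Corollary 1**—*Under the conditions of Theorem 1, with sieves formed from codes,*

$$E\|\hat f-f_0\|\le C\inf_f\Big\{\|f-f_0\|+\sqrt{\ell(f)/n}\Big\}+C\inf_h\Big\{\|h-h_0\|+B\ell(h)/n\Big\}.$$

A better nuisance penalty cannot replace Steps 2 and 3. The next proposition records this form of omitted-variable bias.

**Proposition 1**—*Let $K\to\infty$ with $K=o(n)$. There are models $Y=\theta_0D+h_0(T)+\varepsilon$, satisfying (C1)–(C4) with fixed constants, in which $h_0$ lies in a known set of at most $e^K$ functions and the following holds. For any penalty on $h$ and all large $n$, penalized least squares with $\theta$ unpenalized has $|\hat\theta-\theta_0|\ge\frac14\sqrt{K/n}$ with probability at least $3/4$ under some law in the model.*

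For these models, Theorem 1 gives the error $O(n^{-1/2}+K/n)$.

### 2.4. Risk Bounds: Lower Bound

Take $g$ to be the identity and fix $L\ge3$. A *setting* consists of a covariate space, two normed spaces and two sieves, all known to the statistician. For nonincreasing sequences $a,b$ in $[0,1]$, let $\mathcal P$ be the set of laws that satisfy (1.1), (C1)–(C4), $e_j(f_0)\le a_j$ and $e_j(h_0)\le b_j$ for $j\le J$. Define

$$\mathcal R_n(a,b,B)=\sup_{\text{settings}}\ \inf_{\check f}\ \sup_{P\in\mathcal P}E\|\check f-f_0\|,$$

where the infimum is over all estimators.

**Theorem 2**—*There are constants $c,C>0$, depending only on $L$, such that for all $n$, $a$, $b$ and $B\ge1$,*

$$c\{r(a)+\rho_B(b)\}\le\mathcal R_n(a,b,B)\le C\{r(a)+\rho_B(b)\}.$$

Theorem 2 shows that the whole sum in (2.1) is needed, and that knowing $a$ and $b$ would not improve the worst-case order of the risk. It also shows that (C4) cannot be dropped. When $B\ge\sqrt n$, Lemma 2 in the Appendix gives $\mathcal R_n\ge c\{r(a)+r(b)\}$, so the nuisance error enters at first order.

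## 3. Oracle Rates and Variable Selection

### 3.1. Two Standard Designs

Write $|\cdot|_2$ for the Euclidean norm, and let $\mu,\nu$ be known probability measures.

**Lemma 1**—*In each case below, (C2)–(C4) hold with either component as the target. The constants $L$ and $B$ depend only on $L_0$.*

**a.** *Additive model. The pair $(X,T)$ has a density between $L_0^{-1}$ and $L_0$ with respect to $\mu\otimes\nu$. The spaces are the bounded functions of $X$ with $\mu$-mean zero and the bounded functions of $T$, normed by $L_2(\mu)$ and $L_2(\nu)$.*

**b.** *Partially linear model. The covariate $T$ has a density between $L_0^{-1}$ and $L_0$ with respect to $\nu$, and for all $y\in\mathbb R^d$,*

$$E\operatorname{var}(y^TX\mid T)\ge|y|_2^2/L_0,\qquad E\{(y^TX)^4\mid T\}\le L_0|y|_2^4 .$$

*The spaces are the functions $X^T\beta$, normed by $|\beta|_2$, and the bounded functions of $T$, normed by $L_2(\nu)$.*

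Neither the density in (a) nor $E(X\mid T)$ in (b) has to be continuous.

### 3.2. When the Oracle Rate Is Attainable

A class has *entropy exponent* $p$ if the logarithm of its $\epsilon$-covering number is $O(\epsilon^{-p})$. With $h_0$ known, the worst-case rate over such classes is $n^{-1/(p+2)}$ (Yang and Barron, 1999). Let $\epsilon_n(q)$ equal $n^{-1/2}$, $n^{-1/2}\log n$ or $n^{-1/q}$ according as $q<2$, $q=2$ or $q>2$.

**Corollary 2**—*Let $f_0$ and $h_0$ lie in known classes, bounded by 1, with entropy exponents $p,q>0$. Assume (C1)–(C4) for sieves drawn from these classes, with $L$ and $B$ fixed.*

**a.** *The sieves can be chosen so that $E\|\hat f-f_0\|=O(n^{-1/\max(p+2,q)})$. If the target class has fixed finite linear dimension, the error is $O\{\epsilon_n(q)\}$.*

**b.** *For each $q\ge2$ there is a nuisance class with exponent $q$, not depending on $n$, for which the minimax error for a single linear coefficient has exact order $\epsilon_n(q)$.*

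*Hence the rate $n^{-1/(p+2)}$ is attainable for all such pairs of classes if and only if $q\le p+2$.*

A bound on the sum $f_0+h_0$ gives the oracle rate only when $q\le p$. By Corollary 2, a nuisance class with $q\le2$ never affects the rate $n^{-1/(p+2)}$. This covers monotone and bounded-variation functions on an interval and Lipschitz functions on a square. For a scalar target, the threshold $q=2$ corresponds to the one found for approximately sparse models by Bradic et al. (2019).

### 3.3. Generalized Partially Linear Models with $d\ge n$

Consider $Y=g\{X^T\beta_0+\varphi_0(T)\}+\varepsilon$, with $g$ and $\varepsilon$ as in (C1) and the design of Lemma 1(b). Suppose that $|X_l|\le1$ for all $l$, that $\sum_l|\beta_{0l}|\le1/2$, and that $2\le n\le d\le e^{n/2}$. Let $\varphi_0$ lie in any known class bounded by $1/2$ with entropy exponent $q$.

**Corollary 3**—*Under these assumptions there are estimators, not depending on the sparsity of $\beta_0$, with the following properties.*

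**a.** *$E\|\hat\varphi-\varphi_0\|\le C\{n^{-1/(q+2)}+(\log n)\sqrt{(\log d)/n}\}$, whether or not $\beta_0$ is sparse.*

**b.** *If $\beta_0$ has at most $s$ nonzero entries, $s\ge1$, then $E|\hat\beta-\beta_0|_2\le C\{\sqrt{s(\log d)/n}+\epsilon_n(q)\}$.*

**c.** *If $q<2$ and all nonzero coefficients exceed $C\sqrt{(\log d)/n}$ in absolute value, the support of $\beta_0$ is recovered with probability at least $1-C/d$.*

For $d$ polynomial in $n$, part (a) is the oracle rate. Without sparsity, a bound through the full regression function would contain the term $\{(\log d)/n\}^{1/4}$.

## 4. Discussion

Under (C1)–(C4), we have determined what it costs to select a model for a nuisance component, in the worst case over candidate lists. One estimator attains this cost without knowing how well either component can be approximated.

The results have four limits. First, a particular class may be easier than the worst class with the same entropy. Second, the lower bound uses the identity link and binary responses, and we have not proved it for Gaussian errors. Third, we assume bounded components, known constants $L$ and $B$, and known norms equivalent to $L_2(P)$ on each component space. Fourth, the estimator searches finite sets that may be exponentially large. Identifying the classes for which the bound can be attained efficiently, and obtaining limit distributions for function-valued targets, are natural next problems.

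## References

Athey S, Imbens GW, Wager S. Approximate residual balancing: debiased inference of average treatment effects in high dimensions. J R Statist Soc B 2018;80:597–623.

Barron A, Birgé L, Massart P. Risk bounds for model selection via penalization. Probability Theory and Related Fields 1999;113:301–413.

Barron AR, Cover TM. Minimum complexity density estimation. IEEE Transactions on Information Theory 1991;37:1034–1054.

Birgé L. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. Ann Inst H Poincaré Probab Statist 2006;42:273–325.

Bradic J, Chernozhukov V, Newey WK, Zhu Y. Minimax semiparametric learning with approximate sparsity. 2019. arXiv:1912.12213.

Cai TT, Guo Z. Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. Annals of Statistics 2017;45:615–646.

Foster DJ, Syrgkanis V. Orthogonal statistical learning. Annals of Statistics 2023;51:879–908.

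Goldenshluger A, Lepski O. Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. Annals of Statistics 2011;39:1608–1632.

Gregory K, Mammen E, Wahl M. Statistical inference in sparse high-dimensional additive models. Annals of Statistics 2021;49:1514–1536.

Gu Y. Optimal use of a black-box learner in semiparametric estimation. 2026. arXiv:2607.21541.

Gu Y, Yin Q, Cai T, Fan J. Optimally taming biases in black-box models for efficient semiparametric estimation. 2026. arXiv:2606.06368.

Hirshberg DA, Wager S. Augmented minimax linear estimation. Annals of Statistics 2021;49:3206–3227.

Horowitz J, Klemelä J, Mammen E. Optimal estimation in additive regression models. Bernoulli 2006;12:271–298.

Hu H, Simchi-Levi D. Sharp structure-agnostic minimax risk for partial linear models. 2026. arXiv:2609.07997.

Javanmard A, Montanari A. Confidence intervals and hypothesis testing for high-dimensional regression. Journal of Machine Learning Research 2014;15:2869–2909.

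Linton O, Nielsen JP. A kernel method of estimating structured nonparametric regression based on marginal integration. Biometrika 1995;82:93–100.

Ni X, Zhang HH, Zhang D. Automatic model selection for partially linear models. Journal of Multivariate Analysis 2009;100:2100–2111.

Ossiander M. A central limit theorem under metric entropy with $L_2$ bracketing. Annals of Probability 1987;15:897–919.

Rice J. Convergence rates for partially splined models. Statistics and Probability Letters 1986;4:203–208.

Robins J, Tchetgen Tchetgen E, Li L, van der Vaart A. Semiparametric minimax rates. Electronic Journal of Statistics 2009;3:1305–1321.

van de Geer S, Muro A. Penalized least squares estimation in the additive model with different smoothness for the components. Journal of Statistical Planning and Inference 2015;162:43–61.

Vershynin R. High-Dimensional Probability. Cambridge University Press; Cambridge: 2018.

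Wahl M. A theory of nonparametric regression in the presence of complex nuisance components. 2014. arXiv:1403.1088.

Yang Y, Barron A. Information-theoretic determination of minimax rates of convergence. Annals of Statistics 1999;27:1564–1599.

Yatracos YG. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. Annals of Statistics 1985;13:768–774.

Yu Z, Levine M, Cheng G. Minimax optimal estimation in partially linear additive models under high dimension. Bernoulli 2019;25:1289–1325.

## Appendix: Proofs

Through the proof of Theorem 1, the constants $c,C,C_0,C_1$ depend only on $L$, while $C_\lambda$ may also depend on $\lambda$. We often use

$$\sum_{l\le j}\tau_l\le4\tau_j,\qquad \sum_{l\le j}\tau_l^2\le2\tau_j^2,\qquad \sum_je^{-K_j}\le1.$$

For a fixed function $0\le\xi\le M$, Bernstein's inequality gives, with probability at least $1-2e^{-x}$,

$$\tfrac12E\xi-CMx/n\le P_n\xi\le2E\xi+CMx/n. \tag{A1}$$

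For weights $w$ that depend only on the covariates and on the other half of the sample, (C1) gives, with the same probability,

$$|P_n(w\varepsilon)|\le L\{2xP_n(w^2)/n\}^{1/2}. \tag{A2}$$

Both statements also apply to $P_n'$. Put $\psi(x)=x\wedge Bx^2$. This function is increasing, and $\psi(sx)\le s^2\psi(x)$ for $s\ge1$.

Three lemmas lead to Theorem 1.

**Lemma 2**—*Let $e$ be nonincreasing with values in $[0,2L]$, and put $m_j=e_j\wedge\tau_j$. Then*

$$r(e)\le C\max(\tau_0,m_0,\dots,m_J),\qquad \psi\{r(e)\}\le C\{\tau_0+\rho_B(e)\}.$$

*Proof.* Let $j$ be the first index with $e_j\le\tau_j$. Then $r(e)\le2\tau_j$, and either $j=0$ or $\tau_j=\sqrt2\,m_{j-1}$. If there is no such index, $m_J=\tau_J>2^{-1/2}$ and $r(e)\le2L+1$. This proves the first bound.

For the second, it suffices to show that $\psi(m_j)\le\rho_B(e)$. If $B\tau_j\le1$, take $B'=B$ in (2.1) to get $\rho_B(e)\ge Bm_j^2$. Otherwise take $B'=1/\tau_j$ to get $\rho_B(e)\ge m_j$. ∎

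Choose members $f^*,h^*$ of the sieves with

$$\|f^*-f_0\|+\tau(f^*)\le r(f_0),\qquad\|h^*-h_0\|+\tau(h^*)\le r(h_0).$$

Write $\bar r=r(f_0)+r(h_0)$ and $R=\|\tilde h-h_0\|$.

**Lemma 3**—*For $\lambda$ large enough and $t\ge1$, $R\le C_\lambda\sqrt t\,\bar r$ with probability at least $1-Ce^{-tK_0}$.*

*Proof.* For $u\in\mathcal U$ and $v\in\mathcal V$, conditions (C2) and (C3) give

$$\|u\|^2\le E\{w_u(u+v)\}\le C\|u\|\|u+v\|_P.$$

Hence $\|u\|+\|v\|\le C\|u+v\|_P$.

For a candidate $(f,h)$, put

$$m=g(f+h)-g(f_0+h_0),\qquad\delta=\|f-f^*\|+\|h-h^*\|,\qquad\pi^2=\tau(f)^2+\tau(h)^2 .$$

Then $Em^2\ge c\delta^2-C\bar r^2$, and $Em^2\le C\bar r^2$ at $(f^*,h^*)$. Up to a term common to all candidates, the least squares criterion is $P_n'(m^2-2\varepsilon m)$. By (A1) and (A2), with probability at least $1-4e^{-x}$,

$$\tfrac14Em^2-Cx/n\le P_n'(m^2-2\varepsilon m)\le3Em^2+Cx/n. \tag{A3}$$

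Assign to $(f,h)$ the least $k$ with $f\in\mathcal F_k$, $h\in\mathcal H_k$ and $\delta\le\sqrt\lambda\,\tau_k$. It exists for $\lambda\ge32L^2$, and minimality gives $\tau_k^2\le\pi^2+2\delta^2/\lambda$. At most $(e^2\lambda)^{K_k}$ candidates are assigned to $k$.

Apply the lower bound in (A3) to all candidates with $x=tK_0+(3+\log\lambda)K_k$. Apply the upper bound to $(f^*,h^*)$ with $x=tK_0$. Outside an event of probability $Ce^{-tK_0}$, the minimizer satisfies

$$c\delta^2+\lambda\pi^2\le(C+\lambda)\bar r^2+Ct\tau_0^2+C(3+\log\lambda)(\pi^2+2\delta^2/\lambda).$$

For large $\lambda$, the last term is at most half the left side. The result follows from $\tau_0\le\bar r$ and $R\le\delta+\bar r$. ∎

**Lemma 4**—*Condition on the first half of the sample. Fix a pair $f,f'$ of level $k$ and a number $\omega\ge1$. With probability at least $1-Ce^{-\omega K_k}$,*

$$\Delta(f,f')+\Delta(f',f)\ge\tfrac12\|u\|-C_0\omega\tau_k, \tag{A4}$$

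$$\Delta(f,f')\le\tfrac1{16}\|u\|+C_0\|f-f_0\|+C_0\omega\{\tau_k+\psi(R)+\rho_B(h_0)\}. \tag{A5}$$

*The same holds with $f$ and $f'$ interchanged.*

*Proof.* Let $x=\omega K_k$, so that $x/n=\omega\tau_k^2$. The conditions imply

$$\bar w\le C,\qquad\|\bar w\|_P\le C\|u\|,\qquad\|\bar wv\|_P\le CB\|u\|\|v\|, \tag{A6}$$

for every $v$ covered by (C4). By Chebyshev's inequality, each chain satisfies

$$P(I_j=0)\le C\sum_{l\le j}\tau_l^2\le C\tau_j^2. \tag{A7}$$

Increments of norm zero vanish almost surely and cause no truncation.

*The value of the linear program.* We show that the ideal weights $w_u(Z_i)$ are feasible with $\Lambda\le C\omega$. Take a chain ending at $j$, and put $\sigma=B\|u\|\|v_j\|$ and $\xi=w_uv_jI_j$. Then $|\xi|\le\sigma/\tau_j$ and $E\xi^2\le C\sigma^2$. Since $E(w_uv_j)=0$, (A6) and (A7) give

$$|E\xi|=|E\{w_uv_j(1-I_j)\}|\le C\sigma\tau_j.$$

Put $y=x+5K_j$, so that $y\le6\omega K_j$. By Bernstein's inequality, with probability at least $1-2e^{-y}$,

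$$|P_n\xi|\le C\sigma\{\tau_j+\sqrt{y/n}+y/(n\tau_j)\}\le C\omega\sigma\tau_j .$$

Given $h^{l-1}$, there are at most $1+(2e)^{K_l}\le e^{2K_l}$ choices of $h^l$. Thus at most $e^{4K_j}$ chains end at $j$. The last bound therefore holds for all chains with probability at least $1-2e^{-x}$.

The variable $w_uu$ is bounded by $C$, has mean at least $\|u\|^2$, and has variance at most $C\|u\|^2$. Bernstein's inequality gives $P_n(w_uu)\ge\|u\|^2/2-Cx/n$ with probability at least $1-e^{-x}$.

On these events the optimal value in (2.3) satisfies $\Lambda\le C\omega$. From now on, $w$ denotes the selected weights.

*Proof of (A4).* Since $g(f'+\tilde h)-g(f+\tilde h)=\kappa u$,

$$\Delta(f,f')+\Delta(f',f)\ge\frac{P_n(wu)}{\|u\|+\tau_k}\ge\frac{\|u\|-\tau_k}2-\Lambda\tau_k .$$

*Proof of (A5).* Put $\delta_f=f_0-f$ and $\delta_h=h_0-\tilde h$. Then

$$Y-g(f+\tilde h)=\varepsilon+\kappa_0(\delta_f+\delta_h),\qquad\kappa_0=\int_0^1g'\{f+\tilde h+s(\delta_f+\delta_h)\}\,ds.$$

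By (C1), $\kappa_0/\kappa\le C$ and

$$|\kappa_0/\kappa-1|\le C(|u|+|\delta_f|+|\delta_h|). \tag{A8}$$

Each use of (A1) or (A2) below excludes an event of probability at most $2e^{-x}$. Applying (A1) to $\bar w^2$ and then (A2) gives

$$|P_n(w\varepsilon/\kappa)|\le C\omega\tau_k(\|u\|+\tau_k). \tag{A9}$$

It remains to bound $M=|P_n\{w(\kappa_0/\kappa)(\delta_f+\delta_h)\}|$. By (A1) and the Cauchy–Schwarz inequality,

$$M\le CP_n\{\bar w(|\delta_f|+|\delta_h|)\}\le C\|u\|(\|\delta_f\|+R)+C\omega\tau_k^2 .$$

Let $c_1\le1$ be a positive constant chosen below. The last bound proves (A5) if $R\le\tau_k$. It also proves (A5) if $BR>c_1$, because then $R\le\psi(R)/c_1$.

Assume therefore that $\tau_k<R\le c_1/B$. Let $J'$ be the last index with $B\tau_j\le1$. Then $k\le J'\le J$ and $B\tau_{J'}>2^{-1/2}$.

For $k\le j\le J'$, set $h^j=\tilde h$ if $\tau_j<R$ or $e_j(h_0)>R$. Otherwise let $h^j$ be a member of $\mathcal H_j$ nearest to $h_0$. The numbers $d_j=\|h_0-h^j\|$ are nonincreasing, with $d_{k-1}=d_k=R$. Thus $\|v_j\|\le2d_{j-1}\le2R$. Also $v_j=0$ when $\tau_j<R$, so this sequence is a chain.

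When $\tau_j\ge R$, we have $d_j\le e_j(h_0)\wedge\tau_j$. Splitting the sum at $\tau_j=R$ gives

$$\Sigma:=\sum_{j=k}^{J'}B\tau_jd_{j-1}+d_{J'}\le C\sum_{j=k}^{J'}B\tau_jd_j\le C\{BR^2+\rho_B(h_0)\}. \tag{A10}$$

Write

$$\delta_h=\sum_{j=k}^{J'}v_jI_j+\eta.$$

At a point where $j$ is the first index with $I_j=0$, the sum telescopes and $\eta=h_0-h^{j-1}$. If there is no such index, $\eta=h_0-h^{J'}$. In particular $|\eta|\le2$, however long the chain is. By (A6) and (A7),

$$E(\bar w|\eta|)\le\sum_{j=k}^{J'}\|\bar w(h_0-h^{j-1})\|_P\,P(I_j=0)^{1/2}+C\|u\|d_{J'}\le C\|u\|\Sigma .$$

Now (A8) and $|\delta_h|\le2$ yield

$$M\le\sum_{j=k}^{J'}|P_n(wv_jI_j)|+CP_n\xi',\qquad\xi'=\bar w\{|\eta|+|\delta_f|+|\delta_h|(|u|+|\delta_h|)\}.$$

By (2.3), the first term is at most $2\Lambda\|u\|\Sigma$. The function $\xi'$ is bounded by $C$ and does not depend on the second half of the sample. Since $\|\bar w\delta_h\|_P\le CB\|u\|R$,

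$$E\xi'\le C\|u\|\{\Sigma+\|\delta_f\|+BR(\|u\|+R)\}.$$

Apply (A1) to $\xi'$ and add (A9). This gives

$$\Delta(f,f')\le C_1BR\|u\|+C\|\delta_f\|+C\omega(\tau_k+\Sigma+BR^2),$$

where $C_1\ge1$ does not depend on $c_1$. Take $c_1=1/(16C_1)$. In the present case $BR^2=\psi(R)$, so (A10) proves (A5). The argument does not use the sign of $u$, so it applies to either member of the pair. ∎

### Proof of Theorem 1

At most $(e\lambda)^{K_k}$ functions $f'$ form a pair of level $k$ with $f^*$. Apply Lemma 4 to each such pair with

$$\omega=t2^{-k}+2+\log\lambda .$$

The total failure probability is at most $Ce^{-tK_0}$.

Minimality of the level gives $\tau_k\le\tau(f^*)+\tau(f')+\sqrt2\|u\|/\lambda$. Take $\lambda$ large enough that $C_0(2+\log\lambda)\le\lambda/32$. Then

$$C_0\omega\tau_k\le C_0t\tau_0+\tfrac\lambda{32}\{\tau(f^*)+\tau(f')\}+\tfrac1{16}\|u\|.$$

Put $\Gamma=C_\lambda t\{r(f_0)+\psi(R)+\rho_B(h_0)\}$. For a suitable $C_\lambda$, (A4) and (A5) imply, for all $f'$,

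$$\Delta(f^*,f')\le\tfrac18\|f'-f^*\|+\tfrac\lambda{32}\tau(f')+\Gamma,$$

$$\Delta(f^*,f')+\Delta(f',f^*)\ge\tfrac7{16}\|f'-f^*\|-\tfrac\lambda{32}\tau(f')-\Gamma .$$

The first inequality gives $\operatorname{crit}(f^*)\le\Gamma+\lambda\tau(f^*)$. Subtract it from the second at $f'=\hat f$, and use $f^*$ as the competitor in (2.4). We obtain

$$\operatorname{crit}(\hat f)\ge\tfrac3{16}\|\hat f-f^*\|-2\Gamma-\lambda\tau(f^*).$$

Since $\hat f$ minimizes the criterion,

$$\|\hat f-f_0\|\le C_\lambda t\{r(f_0)+\psi(R)+\rho_B(h_0)\}.$$

By Lemmas 2 and 3, outside a further event of probability $Ce^{-tK_0}$,

$$\psi(R)\le C_\lambda t\,[\psi\{r(f_0)\}+\psi\{r(h_0)\}]\le C_\lambda t\{r(f_0)+\rho_B(h_0)\}.$$

This proves the tail bound. Integrating it proves the moment bound. ∎

### Proof of Corollary 1

For a candidate with $\ell\le K_J$, the first level with $K_j\ge\ell$ has $\tau_j^2\le2\ell/n$. Use this level in (2.1) for the target and in (2.2) for the nuisance. If $\ell>K_J$, then $\ell/n>1/2$, and the bound follows from $\|\hat f-f_0\|\le2L$. ∎

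### Proof of Proposition 1

Let $N=\lfloor e^K\rfloor-1$ and $\alpha=\frac13\sqrt{K/n}$. Let $D,U_1,\dots,U_N$ be independent fair signs, and let $\varepsilon$ be an independent standard normal variable. For an unknown index $l_0$, put

$$T_l=U_l+1\{l=l_0\}D,\qquad Y=\theta_0D+\alpha T_{l_0}+\varepsilon,\qquad|\theta_0|\le1.$$

The nuisance candidates are $0,\alpha T_1,\dots,\alpha T_N$. With Euclidean norms on the coefficients, the conditions hold with $L=B=2$ and $w_{\theta D}=\theta(D-U_{l_0})$.

After profiling out $\theta$, the criterion depends only on the projections of the sample vectors $Y,T_1,\dots,T_N$ orthogonal to $D$. These equal the projections of $\alpha U_{l_0}+\varepsilon,U_1,\dots,U_N$. The selected index $\hat l$ is therefore a function of the sample of $(D,U,\alpha U_{l_0}+\varepsilon)$.

The law of this sample has Kullback–Leibler divergence $n\alpha^2=K/9$ from its law at $\alpha=0$. By Fano's inequality, $P(\hat l=l_0)\le1/9+o(1)$ for some $l_0$.

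On the event $\hat l\ne l_0$, with bars denoting sample means and $U_0=0$,

$$\hat\theta-\theta_0=\alpha+\alpha\overline{DU_{l_0}}-\alpha\overline{DU_{\hat l}}+\overline{D\varepsilon}=\alpha\{1+o_p(1)\}.$$

Here we used $\max_l|\overline{DU_l}|=O_p(\sqrt{K/n})$ and $n^{-1/2}=o(\alpha)$. ∎

### Proof of Theorem 2

The upper bound is Theorem 1. The lower bound uses the following construction.

Fix $B'\in[1,B]$ with $B'\tau_0\le1$, and let $J'$ be the last index with $B'\tau_j\le1$. Put $c_0=1/40$ and $N_j=\lfloor\exp(2^{j-1})\rfloor$. For $j\le J'$, choose numbers

$$0\le\alpha_j,\gamma_j\le c_0B'\tau_j. \tag{A11}$$

Both $\sum\alpha_j$ and $\sum\gamma_j$ are less than $1/2$.

Let $A$ be Bernoulli with mean $B'^{-2}$. Let $T_{jl}$, $1\le l\le N_j$, and $S_j$ be fair signs, with all these variables independent. Given them, generate independent signs $D$ and $Y$ with means

$$A\sum_j\gamma_j\sigma_j\qquad\text{and}\qquad A\sum_j\alpha_j\sigma_j .$$

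Under the law $P_{\mathbf l}$, indexed by $\mathbf l=(l_j)$, we take $\sigma_j=T_{jl_j}$. Under $Q$, we take $\sigma_j=S_j$. Only $Y$ and $Z=(A,D,T)$ are observed.

**Lemma 5**—*The uniform mixture of the laws $P_{\mathbf l}^{\otimes2n}$ is within total variation distance $1/2$ of $Q^{\otimes2n}$.*

*Proof.* Replace $T_{jl_j}$ by $S_j$ one level at a time. To compare the two laws that differ at level $j$, reveal the indices and hidden signs of all other levels. This can only increase the distance.

For one observation, let $p_\pm$ be the conditional probability of the observed $(D,Y)$ when $\sigma_j=\pm1$. Put $\zeta=(p_+-p_-)/(p_++p_-)$. All conditional means are at most $1/2$ in absolute value, so

$$|\zeta|\le\tfrac12|\log(p_+/p_-)|\le2A(\alpha_j+\gamma_j),\qquad E\zeta^2\le16c_0^2\tau_j^2 .$$

The likelihood ratio with respect to the law that uses $S_j$ is

$$\frac1{N_j}\sum_{l=1}^{N_j}\prod_{i=1}^{2n}(1+T_{jl,i}\zeta_i).$$

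Under that law, the signs $T_{jl,i}$ are independent of each other and of the $\zeta_i$. The chi-squared divergence is therefore

$$\frac{(1+E\zeta^2)^{2n}-1}{N_j}\le2e^{-2^{j-1}}\big(e^{32c_0^22^j}-1\big)\le64c_0^2\,2^je^{-2^j/4}.$$

Total variation is at most half the square root of this quantity. Summing over levels gives at most $4c_0\sum_{j\ge0}2^{j/2}e^{-2^j/8}\le20c_0=1/2$. ∎

*The nuisance term.* Let $\mathcal U=\{\theta AD:\theta\in\mathbb R\}$, and let $\mathcal V$ be the span of the functions $AT_{jl}$. Their $L_2$ norms are the same under all the laws above, and we take these as $\|\cdot\|$.

Under $P_{\mathbf l}$, model (1.1) holds with

$$f_0=0,\qquad h_0=h_{\mathbf l}=A\sum_j\alpha_jT_{jl_j}.$$

Under $Q$ and given $A$, the signs $D,Y$ are centered, are independent of $T$, and have covariance $A\sum\alpha_j\gamma_j$. Thus (1.1) holds with

$$h_0=0,\qquad f_0=f_Q=AD\sum_j\alpha_j\gamma_j.$$

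Conditions (C1) and (C2) are immediate. For $u=\theta AD$, the function $w_u=2\theta A\{D-E(D\mid A,T)\}$ satisfies (C3) with $L=3$. Condition (C4) holds because $\|uv\|_P=B'\|u\|\|v\|$.

Use the sieves

$$\mathcal F_i=\{0,f_Q\},\qquad\mathcal H_i=\Big\{A\sum_{j<i,\ j\le J'}\alpha_jT_{jl_j}:0\le l_j\le N_j\Big\},$$

where $T_{j0}=0$. They are valid, since $|\mathcal H_i|\le\prod_{j<i}(1+N_j)\le e^{2^i}$.

Let $s_j=\tau_j\wedge(b_j-b_{j+1})$, reading $b_{J'+1}$ as zero. Take $\alpha_j=c_0B's_j$ and $\gamma_j=c_0B'\tau_j$. Then $e_i(h_{\mathbf l})\le c_0\sum_{j=i}^{J'}s_j\le b_i$, so all these laws belong to $\mathcal P$.

For $i\le J'$ we have $b_i\wedge\tau_i\le\sum_{j=i}^{J'}s_j$. Indeed, either some $s_j$ in the sum equals $\tau_j\ge\tau_i$, or the sum telescopes to $b_i$. Consequently,

$$\|f_Q\|=c_0^2\sum_{j\le J'}B'\tau_js_j\ge\frac{c_0^2}4\sum_{i\le J'}B'\tau_i(b_i\wedge\tau_i).$$

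For any estimator, $\|\check f\|+\|\check f-f_Q\|\ge\|f_Q\|$. By Lemma 5, its maximum risk is at least $\|f_Q\|/4$. Taking the supremum over $B'$ gives $\mathcal R_n\ge c\rho_B(b)$.

*The target term.* Take $B'=1$ and all $\gamma_i=0$. Let a single $\alpha_j$ be nonzero, with $\alpha_j=c_0(a_j\wedge\tau_j)$. Now regard $\alpha_jT_{jl}$ as the target, so that $\mathcal U$ is the span of the $T_{jl}$, $\mathcal V=\{0\}$ and $w_u=u$. Let $\mathcal F_i=\{0\}$ for $i\le j$, and add the $N_j$ functions $\alpha_jT_{jl}$ for $i>j$.

All the laws belong to $\mathcal P$. The target has norm $\alpha_j$ under each $P_{\mathbf l}$ and is zero under $Q$. Lemma 5 gives $\mathcal R_n\ge\alpha_j/4$.

Finally, take $j=0$ and $\alpha_0=c_0\tau_0$. Since $N_0=1$, both possible targets can be placed in $\mathcal F_0$. This gives $\mathcal R_n\ge c_0\tau_0/4$. By Lemma 2, $\mathcal R_n\ge cr(a)$, which completes the proof. ∎

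### Proof of Lemma 1

(a) Let $\pi$ be the density. Conditions (C2) and (C4) follow from its bounds and Fubini's theorem. For $u$ in either space, take $w_u=u/\pi$, the weight that underlies marginal integration (Linton and Nielsen, 1995). The two spaces are orthogonal under $\mu\otimes\nu$, so (C3) holds.

(b) The moment and density bounds give (C2). They also give $E\{(y^TX)^2\mid T\}\le\sqrt{L_0}\,|y|_2^2$, and hence (C4). Put $\tilde X=X-E(X\mid T)$. For the target $u=X^T\beta$, the function $w_u=L_0\tilde X^T\beta$ satisfies (C3).

For the other direction, Hölder's inequality gives

$$E|y^T\tilde X|\ge\frac{\{E(y^T\tilde X)^2\}^{3/2}}{\{E(y^T\tilde X)^4\}^{1/2}}\ge c|y|_2 .$$

The left side is the support function of the convex set $\{E(\phi\tilde X):|\phi|\le1\}$, where $\phi$ ranges over functions of $Z$. This set therefore contains the open ball of radius $c$. After scaling $\phi$ and subtracting $E(\phi\mid T)$, we obtain for each $y\in\mathbb R^d$ a function $\phi_y$ with

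$$|\phi_y|\le C|y|_2,\qquad E(\phi_y\mid T)=0,\qquad E(\phi_yX)=y. \tag{A12}$$

For $u=u(T)$, put $y=E(uX)$, so that $|y|_2\le C\|u\|$. Then $w_u=L_0(u-\phi_y)$ satisfies (C3). ∎

### Proof of Corollary 2

(a) For each $m\ge1$, take a minimal $2^{-m}$-net inside the class, and give its members code length $m+\log|\text{net}|$. The resulting sieves have $e_j(f_0)\le C2^{-j/p}$ and $e_j(h_0)\le C2^{-j/q}$. Hence $r(f_0)\le Cn^{-1/(p+2)}$, and

$$\rho_B(h_0)\le CBn^{-1/2}\sum_{j\le J}2^{j(1/2-1/q)}\le CB\epsilon_n(q).$$

For a finite-dimensional target, the net construction of Section 2.1 gives $r(f_0)\le Cn^{-1/2}$. Apply Theorem 1.

(b) Use the construction in the proof of Theorem 2 with $B'=1$, so that $A=1$, and include the covariates $T_{jl}$ for all $j\ge0$. Let the target be $\theta D$ with $|\theta|\le1$, let $\mathcal V$ be the bounded functions of $T$, and put

$$\mathcal H=\Big\{c_q\sum_{j\ge0}2^{-j/q}T_{jl_j}:0\le l_j\le N_j\Big\}.$$

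Here $0<c_q\le c_0$ is small enough that these functions are bounded by $1/2$. Keeping only the levels $j<i$ gives a net of size at most $e^{2^i}$ and radius $C2^{-i/q}$. Thus $\mathcal H$ has exponent $q$.

For the levels with $n^{q/(q+2)}\le2^j\le n$, take $\alpha_j=c_q2^{-j/q}$ and $\gamma_j=c_0\tau_j$. Set both to zero at other levels. Then (A11) holds, and Lemma 5 bounds the minimax error from below by

$$\frac{c_0c_q}{4\sqrt n}\sum_{n^{q/(q+2)}\le2^j\le n}2^{j(1/2-1/q)}\ge c\,\epsilon_n(q)$$

for large $n$. Part (a) gives the matching upper bound. The scalar target class has every positive entropy exponent, which proves the final assertion. ∎

### Proof of Corollary 3

Constants may now depend on $L$, $L_0$ and the class containing $\varphi_0$.

(a) By Maurey's bound (Vershynin, 2018, Corollary 0.0.4), the $\ell_1$ ball has Euclidean metric entropy at most $C\epsilon^{-2}\log d$. Coding its nets as above gives $e_j(\beta_0)\le C\sqrt{2^{-j}\log d}$. Thus $\rho_B(\beta_0)\le C(\log n)\sqrt{(\log d)/n}$. Apply Theorem 1 with target $\varphi_0$.

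(b) Round each coordinate toward zero to a multiple of $1/n$. An $s$-sparse vector moves by at most $\sqrt s/n$ and stays in the $\ell_1$ ball. Since $d\ge n$, there is one code that gives all rounded $s$-sparse vectors length at most $Cs\log d$, for every $s\ge1$. Hence $r(\beta_0)\le C\sqrt{s(\log d)/n}$. Apply Theorem 1 with target $X^T\beta_0$.

(c) Take $\tau_0^2=2(\log d)/n$. For each $l$, use the target $\beta_{0l}X_l$, normed by the absolute value of its coefficient. The nuisance is $X_{-l}^T\beta_{0,-l}+\varphi_0(T)$, with norm $|\beta_{-l}|_2+\|\varphi\|$.

Condition (C2) follows from the design assumptions, since $\|X^T\beta+\varphi\|_P^2\ge|\beta|_2^2/L_0$. Condition (C3) follows from (A12), with $y$ a multiple of the $l$th unit vector. Condition (C4) follows from $|X_l|\le1$.

A grid of mesh $2\tau_0$ gives $r\le C\tau_0$ for the target. For the nuisance, let $\mathcal H_{j+1}$ consist of all sums of members of the two level-$j$ code sieves, and let $\mathcal H_0$ be one such sum. Then $|\mathcal H_{j+1}|\le e^{K_{j+1}}$. By (2.2), the code in (b), and $q<2$,

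$$\rho_B\le C\{\tau_0^2+s(\log d)/n+n^{-1/2}\},$$

where $s$ is the number of nonzero coefficients. The signal condition and the $\ell_1$ bound imply $s\le\sqrt{n/\log d}$, so $\rho_B\le C\tau_0$.

Apply Theorem 1 with $t=1$ and take a union bound over $l$. With probability at least $1-C/d$, every coordinate is estimated to within $C_2\tau_0$, for a constant $C_2$. If all nonzero coefficients exceed $2C_2\tau_0$ in absolute value, thresholding at $C_2\tau_0$ recovers the support. ∎
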